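# Sharp Hölder thresholds for the control of a tumor growth model with hyperbolic relaxation of the chemical potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a three-dimensional Cahn–Hilliard system for tumor growth whose chemical potential solves a wave equation. For singular potentials, Colli, Rocca and Sprekels proved separation from the pure phases and Fréchet differentiability of the control-to-state operator when the drug control is bounded and has a square integrable gradient. We determine the critical Hölder exponent of the control, for general smooth domains.

For the logarithmic potential, both conclusions hold above the exponent $1/2$. Both fail below $1/2$ in smooth domains with an explicit oscillating boundary patch, differentiability being understood in the strong state norm used by those authors. The counterexamples are arbitrarily small nonnegative controls. They act on equilibria close enough to the tumor phase, on which the drug is assumed to be effective.

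If the derivative of the potential blows up with the power $-\nu$, where $0<\nu<1/3$, the threshold for separation is $(1-3\nu)/(2+2\nu)$. For $\nu\ge1/3$, bounded controls suffice.

## 1 Introduction

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^3$ of class $C^\infty$, and write $Q=\Omega\times(0,T)$. We study the operator $\mathcal S$ that maps a control $\mathbf u=(u_1,u_2)$ to the solution $(\mu,\varphi,\sigma)$ of

$$\alpha\partial_{tt}\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-\mathbb h(\varphi)u_1\quad\text{in }Q,\tag{1.1}$$

$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.2}$$

$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)+u_2\quad\text{in }Q,\tag{1.3}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\quad\text{on }\partial\Omega\times(0,T),\tag{1.4}$$

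$$(\mu,\partial_t\mu,\varphi,\sigma)(0)=(\mu_0,\mu_0',\varphi_0,\sigma_0).\tag{1.5}$$

This is a relaxed form of the model in [12]. The unknowns are the chemical potential $\mu$, the nutrient $\sigma$, and the phase variable $\varphi$, which equals $1$ in pure tumor. The control $u_1$ is a dose of cytotoxic drug with efficacy $\mathbb h(\varphi)$. The main example of a singular potential is

$$F_{\log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-k_1r^2 .$$

A state is called *separated* if $\max_{\overline Q}|\varphi|<1$.

The hyperbolic relaxation was analyzed in [6] for the viscous Cahn–Hilliard system, and in [3] for (1.1)–(1.5). The control theory of [4] covers all bounded $u_1$ when $F$ is regular. For singular $F$ it rests on separation, which [3] provides if $u_1\in L^2(0,T;H^1(\Omega))$. This confines [4] to three special classes of controls, and it is one of the reasons why the drug is kept fixed in the sequel [5].

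We ask how far this hypothesis can be weakened. In $\mathbb R^3$, a bounded source generates a bounded wave by Kirchhoff's formula, so one might expect boundedness of $u_1$ to be enough. In a general smooth domain it is not, and the answer involves the exponent

$$\gamma_*(\nu)=\frac{1-3\nu}{2(1+\nu)} .$$

Under the assumptions of Section 2, and for $u_2\in L^\infty(0,T;L^2(\Omega))$, we prove the following.

- If $u_1\in C^\gamma(\overline Q)$ with $\gamma>1/2$, then the state is separated and $\mathcal S$ is differentiable at $\mathbf u$. If $|F'(r)|$ grows at least like $(1-|r|)^{-\nu}$, then $\gamma>\gamma_*(\nu)$ suffices, and for $\nu\ge1/3$ so does boundedness (Theorem 3.1).
- Suppose that $F'(r)$ grows at most like $(1-r)^{-\nu}$ and that $0<\gamma<\gamma_*(\nu)$. Then nonnegative controls that are arbitrarily small in $C^\gamma(\overline Q)$ can produce the value $\varphi=1$ (Theorem 5.3).
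- For $F_{\log}$ and each $\gamma<1/2$, there is such a control at which $\mathcal S$ is not differentiable between the spaces of [4]. It does not even satisfy a Hölder condition of any order greater than $1/2$ there (Theorem 6.1).

The last two results require $\mathbb h(1)>0$, equilibrium data close to the tumor phase, and the following property of the domain.

**(D)** In some ball centered at the origin, $\Omega$ coincides with $\{x_2>b(x_1)\}$, where

$$b(s)=e^{-1/s}\Big(1+\frac s8\cos\frac1{s^2}\Big)\quad(s>0),\qquad b(s)=0\quad(s\le0).$$

The function $b$ is smooth, so such domains exist. Near the origin, $J\approx N!$ different rays with about $N$ reflections join a small ball to a fixed interior point. Each carries an amplitude of about $J^{-1/2}$. We send one pulse along each ray, timed so that all arrive together. Pulses slightly shorter than $1/J$ hardly overlap at emission. Hence a source of size one produces a peak of size $J^{1/2}$.

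Several ingredients have precedents.

- Growth conditions on $F'$ are a familiar route to separation [15].
- Focusing by time reversal through multiple scattering, with emissions of limited amplitude, is known in acoustics [8].
- Infinitely many reflections in finite time appear in [11, 16]. Boundary-induced losses in Strichartz estimates were found in [13].
- We construct rays by the anti-integrability method [1], and waves by geometric optics between convex obstacles, as in [10]. Overlaps are counted as in Córdoba's argument [7].
- Nondifferentiability is classical for obstacle problems [14]. Our proof shows that the logarithmic potential imitates an obstacle near the focus, and it uses Caffarelli's estimate for the free boundary layer [2].

Section 2 fixes the setting, and Section 3 contains the positive result. The focusing wave is built in Section 4. Sections 5 and 6 treat the loss of separation and of differentiability.

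## 2 General setting and the state system

Let $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. Hölder norms on $\overline Q$ refer to the Euclidean distance in $(x,t)$. The control and state spaces of [4] are $\mathcal U=L^\infty(Q)\times L^2(Q)$ and

$$\mathcal Y=\big(W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V)\big)\times\big(H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W)\big)^2 .$$

The following assumptions hold throughout.

**(A1)** $\alpha,\tau,\chi>0$.

**(A2)** $F=F_1+F_2$, where $F_2\in C^3(\mathbb R)$ and $F_2'$ is Lipschitz. The function $F_1:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and of class $C^3$ on $(-1,1)$. Moreover, $F_1(0)=0$, and $F_1'$ tends to $-\infty$ and $+\infty$ at the ends of this interval.

**(A3)** $P,\mathbb h\in C^2(\mathbb R)$ are nonnegative, and bounded together with two derivatives.

**(A4)** $\mu_0,\varphi_0\in W$, $\mu_0'\in V$, $\sigma_0\in V\cap L^\infty(\Omega)$, and $\|\varphi_0\|_\infty<1$.

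**Theorem 2.1** ([3] and [4, Thms. 2.2 and 3.4]). *Each $\mathbf u\in\mathcal U$ has a unique state, and $|\varphi|<1$ a.e. On bounded subsets of $\mathcal U$:*

- *$\mu$ is bounded in $H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V)$;*
- *$\varphi$ is bounded in $W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)\cap C^0(\overline Q)$, and $F_1'(\varphi)$ in $L^\infty(0,T;H)$;*
- *$\sigma$ is bounded in $H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W)$;*
- *$\|\mathcal S(\mathbf u)-\mathcal S(\tilde{\mathbf u})\|_{L^\infty(0,T;H)}\le C\|\mathbf u-\tilde{\mathbf u}\|_{L^2(Q)}$.*

*For regular potentials, where $\mathbb R$ replaces $(-1,1)$ in (A2), the state is also unique and $\mathcal S:\mathcal U\to\mathcal Y$ is Fréchet differentiable.*

For any state we write

$$v=1-\varphi,\qquad \xi=F_1'(\varphi),\qquad f=\mu+\chi\sigma-F_2'(\varphi),\qquad\text{so that}\quad\tau\partial_tv-\Delta v=\xi-f.\tag{2.1}$$

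On bounded time intervals, the Neumann and Dirichlet heat semigroups satisfy

$$\|e^{t\Delta}\|_{L^q\to L^\infty}\le Ct^{-3/(2q)}.\tag{2.2}$$

Thus sources in $L^\infty(0,T;H)$ generate bounded solutions of the heat equation. For two states, monotonicity of $F_1'$ makes $|\varphi-\tilde\varphi|$ a subsolution with source $|f-\tilde f|$. Hence, on bounded subsets of $\mathcal U$,

$$\|\varphi-\tilde\varphi\|_{C^0(\overline Q)}\le C\|\mathbf u-\tilde{\mathbf u}\|_{L^2(Q)}.\tag{2.3}$$

Finally, $w=\mathcal Lg$ denotes the solution of $\alpha\partial_{tt}w-\Delta w=g$ with zero Neumann and initial data. By the spectral theorem,

$$\mathcal L:L^2(0,T;H^s(\Omega))\to C^0([0,T];H^{1+s}(\Omega))\quad\text{is bounded for }0\le s\le1.\tag{2.4}$$

## 3 The case of sufficiently regular controls

In this section $\Omega$ is any smooth bounded domain. Recall that $C^\gamma(\overline Q)\subset L^2(0,T;H^s(\Omega))$ for $s<\gamma$.

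**Theorem 3.1.** *Let $s\in[0,1]$, and suppose that one of the following holds:*

*(i) $s>1/2$;*

*(ii) for some $c,\nu>0$ we have $|F_1'(r)|\ge c(1-|r|)^{-\nu}$ near $r=\pm1$, and $s\ge\gamma_*(\nu)$.*

*Then every $\mathbf u\in\big(L^\infty(Q)\cap L^2(0,T;H^s(\Omega))\big)\times L^\infty(0,T;H)$ has a separated state, uniformly on bounded subsets of this space. Moreover, $\mathcal S:\mathcal U\to\mathcal Y$ is Fréchet differentiable at $\mathbf u$.*

*Proof.* The functions $P(\varphi)$ and $\mathbb h(\varphi)$ lie in $L^\infty(0,T;W^{1,6}(\Omega))$. They are therefore multipliers of $H$, of $V$, and by interpolation of $H^s(\Omega)$. From (1.1), (A4) and (2.4) we obtain $\mu\in C^0([0,T];H^{1+s}(\Omega))$. Also $\sigma\in L^\infty(Q)$, by (1.3) and (2.2).

In case (i), $f$ is bounded, and comparison with constants in (1.2) gives separation.

In case (ii) we may assume $\nu\le1/3$ and $s=\gamma_*(\nu)$. Then $f\in C^0([0,T];L^q(\Omega))$ with $3/q=1/2-s=2\nu/(1+\nu)$. Let $Z\ge0$ solve $\tau\partial_tZ-\Delta Z+\Lambda Z=|f|$ with zero Neumann and initial data. For every $k>0$, (2.2) gives

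$$\|Z\|_\infty\le k\Lambda^{-1}+C\Lambda^{-1/(1+\nu)}\,\|(|f|-k)^+\|_{L^\infty(0,T;L^q(\Omega))}.$$

The last norm tends to zero as $k\to\infty$. Hence $\|Z\|_\infty=o(\Lambda^{-1/(1+\nu)})$ as $\Lambda\to\infty$.

Take $\Lambda=c(2\delta)^{-\nu}/\delta$. For small $\delta$ we have $Z\le\delta$, and $\overline\varphi=1-2\delta+Z$ satisfies

$$\tau\partial_t\overline\varphi-\Delta\overline\varphi+F_1'(\overline\varphi)\ge|f|-\Lambda\delta+c(2\delta)^{-\nu}\ge f,\qquad \overline\varphi(0)\ge\varphi_0 .$$

Thus $\varphi\le1-\delta$. The lower bound is symmetric.

A bounded sequence of such controls has a weakly-star convergent subsequence, whose limit is in the same class. By Theorem 2.1 and compactness, the phase variables converge uniformly along a further subsequence. Maximal monotonicity and uniqueness identify the limit as the phase variable of the limit control. It is separated, which proves uniformity.

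Finally, by (2.3), the phase variables of all controls in a $\mathcal U$-neighborhood of $\mathbf u$ take values in one compact subinterval of $(-1,1)$. Changing $F_1$ outside this subinterval into a regular potential, we obtain differentiability from Theorem 2.1. ∎

## 4 Focusing for the wave equation

Given $x_0\in\Omega$, we put

$$K_\rho=B_\rho(x_0)\times(T-\rho^2,T],\qquad [e]_\rho=\operatorname*{ess\,sup}_{T-\rho^2<t<T}\Big(\rho^{-3}\int_{B_\rho(x_0)}|e(x,t)|^2dx\Big)^{1/2}.$$

**Theorem 4.1.** *Assume (D), and let $a,\gamma>0$ satisfy $a+\gamma<1/2$. There are a point $x_0\in\Omega$ and a function $g$, which is a limit in $C^\gamma(\overline Q)$ of Lipschitz functions, such that*

$$e_\rho:=(1-\rho^a\mathcal Lg)^+\quad\text{satisfies}\quad[e_\rho]_\rho\to0\quad\text{as }\rho\to0.\tag{4.1}$$

The proof occupies this section. We use $(t-T)/\sqrt\alpha$ as the time variable and call it $t$ again. Then $\mathcal L$ inverts $\Box=\partial_{tt}-\Delta$ on $(-T_0,0)$, where $T_0=T/\sqrt\alpha$.

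### 4.1 Broken rays

Write $x=(X,x_3)$, $y=(Y,y_3)$ and $D=\{X\in\mathbb R^2:x_2>b(x_1)\}$. We parametrize the curved part of $\partial D$ by $\Gamma(z)=(z^{-1/2},b(z^{-1/2}))$. A calculation gives

$$b'(z^{-1/2})=ze^{-\sqrt z}\Big(1+\tfrac14\sin z+\tfrac18(z^{-1/2}+z^{-1})\cos z\Big).$$

The *$n$-coordinates* of $X$ are $(p,q)=(n^2(x_1-1/n),e^nx_2)$. Passing to them divides slopes by $\theta_n=n^2e^{-n}$. For $|\sqrt z-n|\le2$, the $n$-coordinates of $\Gamma(z)$ and the tangent slope $m(z)$ in these coordinates satisfy

$$p(z)=n-\sqrt z+O(\tfrac1n),\quad q(z)=e^{p(z)}+O(\tfrac1n),\quad m(z)=e^{p(z)}\big(1+\tfrac14\sin z\big)+O(\tfrac1n).\tag{4.2}$$

All derivatives of positive order of $p$, $q$ and the remainders are $O(1/n)$, and $-p'\ge1/(4n)$.

Fix a small $\delta>0$ and then a large integer $n_0$. Let $N>n_0$ be large. For $n_0\le n\le N$ put $I_n=\{z:|\sqrt z-n|\le\delta\}$. A *mirror of level $n$* is an interval $2\pi k+[\pi/6,\pi/3]$, $k\in\mathbb N$, contained in $I_n$. There are between $\delta n/4$ and $n$ of them. An *itinerary* $j=(j_{n_0},\dots,j_N)$ selects one mirror of each level. The number of itineraries lies between $C^{-N}N!$ and $N!$.

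Let $X_0$ have $n_0$-coordinates $(\frac12,\frac{1+e}2)$, and set $x_0=(X_0,0)$. This point does not depend on $N$. Let $Y_0$ have $N$-coordinates $(-\frac12,\frac{1+e^{-1}}2)$. The point $Y$ will vary within distance $\delta$ of $Y_0$ in $N$-coordinates.

We use segments of three kinds: from $Y$ to $\Gamma(I_N)$, from $\Gamma(I_{n+1})$ to $\Gamma(I_n)$, and from $\Gamma(I_{n_0})$ through $X_0$ up to $p=3/4$. In $n$-coordinates, a segment arriving at $\Gamma(I_n)$ has slope $m_-=1-e^{-1}+O(\delta)$. One leaving it has slope $m_+=e-1+O(\delta)$. Since

$$1-e^{-1}<\tfrac34<\tfrac54<e-1,$$

these segments are uniformly transversal to $\partial D$ near the endpoints that lie on it. Elsewhere they stay uniformly above $\partial D$, by the strict convexity of $e^p$. In the rescaled coordinates we therefore have:

**(G)** A point of a segment at horizontal distance $d$ from the nearest endpoint on $\partial D$ lies at least $cd$ above $\partial D$. A point of the prolongation at horizontal distance $d\le c$ beyond such an endpoint lies at least $cd$ below $\partial D$.

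From now on, constants are independent of $N$, $n$ and $j$. We call a function *tame* if its derivatives of each order $k\ge0$ are bounded by $C_k^N$. It is a *unit* if, in addition, its modulus is at least $C^{-N}$. Tameness is preserved by sums of $O(N)$ terms. It is also preserved by a fixed number of products, compositions, differentiations and divisions by units.

**Lemma 4.2.** *Let $n_0\le n\le N$, and fix mirrors $j_{n+1},\dots,j_N$. For every $z\in I_n$ there is exactly one broken ray*

$$Y,\ \Gamma(z_N),\ \dots,\ \Gamma(z_{n+1}),\ \Gamma(z)$$

*with $z_i\in j_i$ that obeys the reflection law at the intermediate vertices. The $z_i$ are tame in $(z,Y)$ and stay at a fixed positive distance from the ends of $j_i$. The same holds for rays from $Y$ to $X_0$ with a given itinerary.*

*If $\beta_n(z,Y)$ is the angle between the first leg and the $x_1$-axis, then $\Pi_n\partial_z\beta_n$ is a unit, where $\Pi_n=N!/n!$.*

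*Proof.* The reflection law at level $i$ reads

$$2\arctan(\theta_im)=\arctan(\theta_im_+)+\arctan(\theta_im_-).$$

By (4.2), it is equivalent to $\sin z_i=R_i$, where

$$R_i=2e^{-p(z_i)}\big(m_++m_-+O(\theta_i^2)\big)-4+O(1/i).$$

The last remainder depends only on $z_i$. Thus $R_i=4(\sinh1-1)+O(\delta)\in[0.65,0.75]$.

The function $R_i$ depends on $z_i$ and on the two adjacent vertices. With $Y$ expressed in $N$-coordinates, all its derivatives are bounded, and those involving a $z$-variable are $O(1/i)$. Transversality gives $|\partial R_i/\partial z_{i-1}|\ge c/i$.

Solve $\sin z_i=R_i$ with the branch of the arcsine that belongs to $j_i$. For large $n_0$, this defines a contraction of $\prod_ij_i$ in the maximum norm, with constant at most $1/2$. Its fixed point is the ray. Repeated differentiation of the fixed point equation bounds all derivatives of the $z_i$, independently of the number of vertices. The argument is the same for the endpoint $X_0$.

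Let $\kappa_i$ be the derivative of $z_i$ with respect to $z_{i-1}$ for rays ending at $\Gamma(z_{i-1})$, where $z_n=z$. These functions have bounded derivatives of all orders, and

$$\partial_zz_N=\prod_{i=n+1}^N\kappa_i,\qquad \kappa_i=\frac{\partial R_i/\partial z_{i-1}}{\cos z_i-\partial R_i/\partial z_i-\kappa_{i+1}\,\partial R_i/\partial z_{i+1}} .$$

The last term of the denominator is absent for $i=N$. Hence each $i\kappa_i$ is bounded with all its derivatives, and bounded away from zero. A product of at most $N$ such functions is a unit. The derivative of the initial angle with respect to $z_N$ is also a unit, by transversality. ∎

### 4.2 The wave along one itinerary

Fix $j$. For $z\in j_n$, reflect the ray of Lemma 4.2 at $\Gamma(z)$. The outgoing slope is $m_+=2m-m_-+O(\theta_n^2)$. On the mirror, $\sin z\ge1/2$, $\cos z\ge1/2$ and $\partial_zm_-=O(1/n)$. Therefore $\partial_zm_+\ge1/5$ and $m_+-m\ge2/5$.

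At a fixed abscissa $p$, the height of the outgoing line has $z$-derivative

$$|p'(z)|(m_+-m)+\partial_zm_+\,(p-p(z))\ge c/n\qquad\text{for }p(z)-c/n\le p\le2 .\tag{4.3}$$

So these lines do not cross. We call the region that they sweep the *fan of level $n$*, without regard to whether it lies in $D$. On it, $z=z(X,Y)$ is tame and $|\nabla_Xz|$ is a unit. By Lemma 4.2, the fan contains $\Gamma(I_{n-1})$ if $n>n_0$, and $X_0$ if $n=n_0$.

Regard $\beta_n$ as a function of $(X,Y)$. Let $\psi_n(X,Y)$ be the length of the ray from $Y$ to $X$, the last leg being counted with its sign. It is a unit. By the first variation formula, $\nabla_X\psi_n$ is the final direction of the ray, and $\nabla_Y\psi_n=-(\cos\beta_n,\sin\beta_n)$. For $|x_3|,|y_3|\le1$, put

$$\Psi_n=\big(\psi_n^2+(x_3-y_3)^2\big)^{1/2},\qquad A_n=\frac{(\psi_n|\nabla_X\beta_n|)^{1/2}}{4\pi\Psi_n}.\tag{4.4}$$

Then $|\nabla_x\Psi_n|=1$, and $\Pi_n^{1/2}A_n$ is a positive unit. We give the direct ray the index $N+1$. For it, (4.4) yields $\Psi_{N+1}=|x-y|$ and $A_{N+1}=1/(4\pi|x-y|)$.

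Since $\beta_n$ is constant along rays, the field $|\nabla_X\beta_n|\nabla_X\psi_n=\pm\nabla_X^\perp\beta_n$ is divergence free. Together with

$$\partial_\psi(\psi^2\Psi^{-3})+\partial_{x_3}\big(\psi(x_3-y_3)\Psi^{-3}\big)=0,$$

this gives the transport equation $\operatorname{div}_x(A_n^2\nabla_x\Psi_n)=0$. On $\Gamma(j_n)$ we have $\psi_n=\psi_{n+1}$ and $\beta_n=\beta_{n+1}$. The reflection law then gives $A_n=A_{n+1}$ and $\partial_{\mathbf n}\Psi_n=-\partial_{\mathbf n}\Psi_{n+1}$ there.

Set $E_{n,0}=1$, and $E_{N+1,k}=0$ for $k\ge1$. Define the remaining $E_{n,k}$ by

$$2\nabla\Psi_n\cdot\nabla E_{n,k}=A_n^{-1}\Delta(A_nE_{n,k-1}),$$

$$E_{n,k}=E_{n+1,k}+\frac{\partial_{\mathbf n}(A_nE_{n,k-1}+A_{n+1}E_{n+1,k-1})}{A_n\partial_{\mathbf n}\Psi_n}\qquad\text{for }X\in\Gamma(j_n).$$

Thus $E_{n,k}(x,y)$ is a sum of at most $N$ integrals and $N$ jumps along the broken ray from $y$ to $x$. Each leg lies over the fan of its level, and the vertices are tame. The integrands and jumps involve only the $E_{i,k-1}$, and the factors $\Pi_i^{-1/2}$ cancel in the quotients. By induction on $k$, every $E_{n,k}$ is tame. Put

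$$U_n=e^{-i\omega\Psi_n}A_n\sum_{k=0}^{20}(i\omega)^{-k}E_{n,k}.$$

For $n\le N$, both $(\Delta_x+\omega^2)U_n$ and the trace of $\partial_{\mathbf n}(U_n+U_{n+1})$ on the mirror equal $\omega^{-20}e^{-i\omega\Psi_n}$ times a tame function.

We now choose the pulse. Fix $0<\epsilon<\min\{a,\frac12(\frac12-a-\gamma)\}$. For large $\lambda$ set

$$\lambda'=\lambda^{1-\epsilon},\qquad J=\lambda^{1-2\epsilon},$$

and let $N$ be the largest integer with $N!\le J$. Then $C^N=\lambda^{o(1)}$ for every fixed $C$. We write $\lessapprox$ for inequalities that hold up to a factor $C^N$.

Let $\phi(s)=1/\cosh(\lambda s)=\int\hat\phi(\omega)e^{i\omega s}d\omega$. Split $\phi=\phi^{\rm lo}+\phi^{\rm hi}$ by a smooth even cutoff at frequency $\lambda'$, so that $\hat\phi^{\rm hi}$ vanishes for $|\omega|\le\lambda'$. Integration by parts in $\omega$ gives

$$|\phi^{\rm lo}(s)|+\lambda^{-1}|(\phi^{\rm lo})'(s)|\le\frac{C\lambda^{-\epsilon}}{1+(\lambda's)^2}.\tag{4.5}$$

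Let $r=C_1^{-N}$, where $C_1$ is large compared with the constants obtained so far. Let $0\le\zeta\le1$ be a fixed bump function, rescaled to the ball of radius $r^3$ about $(Y_0,0)$. Write $\Psi^j=\Psi_{n_0}$, $A^j=A_{n_0}$ and $L_j(y)=\Psi^j(x_0,y)$. We have $L_j\le2/n_0$ on $\operatorname{supp}\zeta$, and we may assume $T_0\ge3/n_0$.

Consider the ray from $Y_0$ through $X_0$ with itinerary $j$, stopped at $p=3/4$. Its legs are $\Lambda_{N+1},\dots,\Lambda_{n_0}$. Let $0\le\eta_n(X)\le1$ be a tame cutoff that equals one within distance $r/2$ of $\Lambda_n$ and is supported within distance $r$. For $n\le N$, (4.3) shows that this tube lies in the fan of level $n$ for all $y\in\operatorname{supp}\zeta$. Write $\eta^j=\eta_{n_0}$. A small fixed ball $B_{\rho_0}(x_0)\Subset\Omega$, with $\rho_0^2<T$, meets only the last tube.

**Lemma 4.3.** *Let $g_j(y,t)=\zeta(y)\phi^{\rm hi}(t+L_j(y))$. On $B_{\rho_0}(x_0)\times[-T_0,0]$,*

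$$\Big|\mathcal Lg_j-\eta^j(X)\int\zeta(y)A^j(x,y)\,\phi^{\rm hi}\big(t+L_j(y)-\Psi^j(x,y)\big)\,dy\Big|\lessapprox\frac{J^{-1/2}}{\lambda'} .$$

*Proof.* Call a function negligible on a set if its derivatives up to order five are $O(\lambda^{-3})$ there. Over the $n$-th tube define

$$w_n(x,t)=\iint\hat\phi^{\rm hi}(\omega)\,\zeta(y)\,e^{i\omega(t+L_j(y))}\,U_n(x,y,\omega)\,dy\,d\omega .$$

By Kirchhoff's formula, $\Box w_{N+1}=g_j$. For $n\le N$, the function $\Box w_n$ is negligible. So is the trace of $\partial_{\mathbf n}(w_n+w_{n+1})$ near the common vertex. We need two localization properties.

*(a) $w_n$ is negligible at distance at least $r^2$ from the line through $\Lambda_n$. For $n=N+1$, the line can be replaced by the forward half-line from $Y_0$.*

Let $n\le N$. Denote by $z_n^*(Y)$ and $\beta^*(Y)$ the $n$-th vertex parameter and the initial angle of the ray from $Y$ to $X_0$. As $y$ varies in $\operatorname{supp}\zeta$, this ray moves by at most $r^2/2$. Hence $z(X,Y)-z_n^*(Y)$ is a unit at the points in question. Integrating $\partial_z\beta_n$ between these two parameters, we see that $\Pi_n(\beta_n-\beta^*)$ is a unit.

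The tame vector field $\mathcal V=(-\sin\beta^*,\cos\beta^*,0)\cdot\nabla_y$ satisfies

$$\mathcal V(L_j-\Psi_n)=\frac{\psi_n}{\Psi_n}\sin(\beta_n-\beta^*).$$

The reciprocal of this expression is $\Pi_n$ times a tame function. Thus $k$ integrations by parts along $\mathcal V$ gain the factor

$$C_k^N(\Pi_n/|\omega|)^k\le C_k^N|\omega|^{-\epsilon k},$$

which proves the claim.

For $n=N+1$, the angle between $X-Y$ and the initial direction is at least $cr^2$. The phase $L_j(y)-|x-y|$ is then tame and has gradient at least $cr^2$, so ordinary nonstationary phase applies.

*(b) For fixed $c>0$, $w_n$ is negligible wherever $t+L_j-\Psi_n\le-c$ for all $y\in\operatorname{supp}\zeta$.*

Indeed, each integration by parts in $\omega$ gains $1/\lambda'$. For $n=N+1$, the spatial derivatives are first moved onto the source.

Now take a fixed cutoff $\eta_0(x_3)$ that equals one for $|x_3|\le4/n_0$ and vanishes for $|x_3|\ge5/n_0$. Set $\tilde w=\eta_0\sum_n\eta_nw_n$. For large $n_0$, its support lies in the ball from (D). Property (b) applies at $t=-T_0$, on the support of $\eta_0'$, and near the free end of $\Lambda_{n_0}$.

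Consider any other point of $\overline D$ in the $n$-th tube to which (a) does not apply. By (G), it lies within $r/4$ of $\Lambda_n$, where $\eta_n$ is constant. If it belongs to $\partial D$, it lies within $r/4$ of a vertex, where both adjacent cutoffs equal one.

Consequently, $\Box\tilde w-g_j$, the trace of $\partial_{\mathbf n}\tilde w$, and the initial data of $\tilde w$ are $O(\lambda^{-2})$ in $C^3$. Subtract a $C^3$ lifting of the normal derivative, and use the energy estimate in $W\times V$. This gives $\|\tilde w-\mathcal Lg_j\|_\infty=O(\lambda^{-2})$.

On $B_{\rho_0}(x_0)$ we have $\tilde w=\eta^jw_{n_0}$. The terms with $k\ge1$ contribute $\lessapprox J^{-1/2}/\lambda'$, and the term with $k=0$ is the one in the statement. ∎

### 4.3 Superposition of the itineraries

**Lemma 4.4.** *For $\omega\ge1$ let $h_j(y,t)=\big(1+\omega^2(t+L_j(y))^2\big)^{-1}$. Then*

$$\sum_{j\ne j'}\int_{\operatorname{supp}\zeta}\int_{\mathbb R}h_jh_{j'}\,dt\,dy\lessapprox J^2\omega^{-2}.$$

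*Proof.* Let $\ell_j(Y)$ be the planar length of the ray, so that $L_j^2=\ell_j^2+y_3^2$. Then $|L_j-L_{j'}|\ge\frac12|\ell_j-\ell_{j'}|$. The integral in $t$ is therefore at most

$$C\omega^{-1}\big(1+\omega^2(\ell_j-\ell_{j'})^2\big)^{-1}.$$

Let $n$ be the highest level at which $j$ and $j'$ differ. The two initial angles are values of the same function $\beta_n(\cdot,Y)$ on different mirrors. By Lemma 4.2 they differ by at least $C^{-N}/\Pi_n$. Since both angles are small, $|\partial_{y_2}(\ell_j-\ell_{j'})|\ge C^{-N}/\Pi_n$.

Integrating in $y_2$, we find that the pair contributes $\lessapprox\Pi_n\omega^{-2}$. For given $j$ and $n$ there are at most $n!$ choices of $j'$, and $n!\,\Pi_n\le J$. Summation over $n$ and $j$ finishes the proof. ∎

*Proof of Theorem 4.1.* Put $\phi_j=\phi(t+L_j(y))$, $\Phi=\sum_j\phi_j$ and

$$\tilde g=\zeta\min\{\Phi,2\}.$$

Since $|\phi'|\le\lambda\phi$, the function $\tilde g$ is Lipschitz with constant $C\lambda$. Consider

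$$R:=\tilde g-\sum_jg_j=-\zeta(\Phi-2)^++\zeta\sum_j\phi^{\rm lo}(t+L_j).$$

As $0\le\phi_j\le1$, we have $\Phi^2\le2\sum_{j\ne j'}\phi_j\phi_{j'}$ wherever $\Phi\ge2$. Lemma 4.4 and (4.5) give

$$\|R\|_{L^2(Q)}^2\lessapprox\frac{J^2}{\lambda^2}+\lambda^{-2\epsilon}\Big(\frac J{\lambda'}+\frac{J^2}{\lambda'^2}\Big)\lessapprox\lambda^{-3\epsilon}.$$

The same bound holds for $\lambda^{-2}\|\nabla R\|_{L^2(Q)}^2$. We now use (2.4), the embedding $V\subset L^6(\Omega)$, and Agmon's inequality $\|w\|_\infty^2\le C\|w\|_V\|w\|_W$. They show that $e=\mathcal LR$ satisfies

$$[e]_\rho\lessapprox J^{1/2}\lambda^{-\epsilon/2}(1+\lambda\rho)^{-1/2}\qquad(0<\rho\le\rho_0).\tag{4.6}$$

The sum of the errors in Lemma 4.3 is $\lessapprox J^{1/2}/\lambda'$, so it also satisfies (4.6).

Next we replace $\phi^{\rm hi}$ by $\phi$ in that lemma. On the convex intersection of $B_{\rho_0}(x_0)$ with the last tube, $\partial_{x_1}\Psi^j\ge1/2$. Hence (4.5) gives, for each $j$ and $y$,

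$$\big[\eta^j\phi^{\rm lo}(t+L_j-\Psi^j)\big]_\rho\le C\lambda^{-\epsilon}(1+\lambda'\rho)^{-1/2}\le C\lambda^{-\epsilon/2}(1+\lambda\rho)^{-1/2}.$$

By Minkowski's inequality, the total error of this replacement satisfies (4.6) as well.

Up to errors of this size, $\mathcal L\tilde g$ equals

$$\sum_j\eta^j\int\zeta A^j\,\phi\big(t+L_j(y)-\Psi^j(x,y)\big)\,dy .$$

Every term is nonnegative. Moreover, $|L_j(y)-\Psi^j(x,y)|\le|x-x_0|$. So the sum is at least $C^{-N}J^{1/2}$ when $|x-x_0|\le1/\lambda$ and $|t|\le1/\lambda$.

Set $g_\lambda=\lambda^{\epsilon/8}J^{-1/2}\tilde g$. For large $\lambda$ we have $\|g_\lambda\|_{C^\gamma}\le\lambda^{\gamma-1/2+2\epsilon}$ and, over $B_{\rho_0}(x_0)$,

$$\mathcal Lg_\lambda\ge\mathbf 1_{\{|x-x_0|\le1/\lambda,\ |t|\le1/\lambda\}}-e^\lambda,\qquad[e^\lambda]_\rho\le\lambda^{-\epsilon/4}(1+\lambda\rho)^{-1/2}.$$

By the choice of $\epsilon$, the series $g=\sum_\lambda(2\lambda)^ag_\lambda$ over all large dyadic $\lambda$ converges in $C^\gamma(\overline Q)$. For small $\rho$, the indicator with $\frac12<\lambda\rho\le1$ contributes at least $\rho^{-a}$ on $K_\rho$. Therefore

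$$[e_\rho]_\rho\le C\rho^a\sum_\lambda\lambda^{a-\epsilon/4}(1+\lambda\rho)^{-1/2}\le C\rho^{\epsilon/4}.\qquad∎$$

## 5 Loss of separation

We return to the original time variable. For a constant $\varphi_0\in(0,1)$, the relations

$$\mu_0=\sigma_0+\chi(1-\varphi_0),\qquad\mu_0+\chi\sigma_0=F'(\varphi_0),\qquad\mu_0'=0\tag{5.1}$$

determine an equilibrium of the uncontrolled system. From now on we use these data.

By the *state of a source* $G\in C^0(\overline Q)$ we mean the solution of (1.1)–(1.5) with $u_2=0$ and with $G$ in place of $-\mathbb h(\varphi)u_1$. Sections 2 and 3 apply to it, with $\mathbb h\equiv1$.

**Lemma 5.1.** *There is a constant $C$, independent of $\varphi_0$, such that for $\|G\|_{L^2(Q)}\le1$*

$$\|\varphi-\varphi_0\|_{C^{1/2}(\overline Q)}\le C\|G\|_{L^2(Q)},\qquad\|f-F_1'(\varphi_0)-\mathcal LG\|_{L^\infty(Q)}\le C,\tag{5.2}$$

$$\int_QF_1''(\varphi)\big(|\nabla\varphi|^2+|\partial_t\varphi|^2\big)\le C.\tag{5.3}$$

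*Proof.* By approximation, (2.3) and lower semicontinuity, we may assume that $G$ is Lipschitz. The state is then separated, which justifies the calculations below. The deviations $\hat\mu,\hat\varphi,\hat\sigma$ from the equilibrium have zero initial data. With $R=P(\varphi)(\hat\sigma-\chi\hat\varphi-\hat\mu)$, they satisfy

$$\alpha\partial_{tt}\hat\mu-\Delta\hat\mu=G+R-\partial_t\hat\varphi,$$

$$\tau\partial_t\hat\varphi-\Delta\hat\varphi+F'(\varphi)-F'(\varphi_0)=\hat\mu+\chi\hat\sigma,$$

$$\partial_t\hat\sigma-\Delta\hat\sigma=-\chi\Delta\hat\varphi-R.$$

In this proof, "bounded" means bounded by $C\|G\|_{L^2(Q)}$.

Test the equations by $\partial_t\hat\mu$, $\partial_t\hat\varphi$ and $\hat\sigma$, respectively. The singular term contributes the integral of $F_1(\varphi)-F_1(\varphi_0)-F_1'(\varphi_0)\hat\varphi\ge0$. Young's inequality and Gronwall's lemma then bound $\hat\mu$ in $W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V)$, $\hat\varphi$ in $H^1(0,T;H)\cap L^\infty(0,T;V)$, and $\hat\sigma$ in $L^\infty(0,T;H)$.

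Testing the second equation by $-\Delta\hat\varphi$ bounds $\hat\varphi$ in $L^2(0,T;W)$ and gives the first half of (5.3). Parabolic regularity then bounds $\hat\sigma$ in $H^1(0,T;H)\cap L^\infty(0,T;V)$.

Next, differentiate the second equation in time and test by $\partial_t\hat\varphi$, which vanishes initially. This bounds $\partial_t\hat\varphi$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$ and completes (5.3). Testing by $-\Delta\hat\varphi$ at fixed times now bounds $\hat\varphi$ in $L^\infty(0,T;W)$.

It follows that $\hat\sigma$ is bounded in $L^\infty(Q)$, by (2.2), and that $R-\partial_t\hat\varphi$ is bounded in $L^2(0,T;V)$. With (2.4) we obtain the second estimate in (5.2).

Finally, testing the second equation by $(\xi-F_1'(\varphi_0))^5$ gives

$$\|\xi-F_1'(\varphi_0)\|_{L^6(Q)}\le\|f-F_1'(\varphi_0)\|_{L^6(Q)}.$$

Maximal regularity [9] thus bounds $\hat\varphi$ in $W^{2,1}_6(Q)$, which embeds in $C^{1/2}(\overline Q)$. ∎

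The next lemma passes smallness of $v$ from one scale to the next. Put $\kappa_0=1/(4\tau+48)$.

**Lemma 5.2.** *There is $c_0=c_0(\tau)>0$ with the following property. Let $0<\kappa\le\kappa_0$, $m>0$ and $\rho\le\rho_0$. Suppose that, in $K_\rho$,*

$$v\le\kappa m\rho^2,\qquad \xi\le m/2\ \text{ where }\ v\ge\kappa m\rho^2/8,\qquad[(1-f/m)^+]_\rho\le c_0\kappa .$$

*Then $v\le\kappa m\rho^2/4$ in $K_{\rho/2}$.*

*Proof.* Rescale $K_\rho$ to $B_1\times(-1,0]$, and put $\tilde v=v/(m\rho^2)$ and $e=(1-f/m)^+$. By (2.1),

$$\tau\partial_t\tilde v-\Delta\tilde v\le e-\tfrac12\quad\text{where }\tilde v\ge\kappa/8.$$

Let $Z$ solve $\tau\partial_tZ-\Delta Z=e$ and vanish on the parabolic boundary. By (2.2), $0\le Z\le\kappa/8$ if $c_0$ is small. For $|x_*|<1/2$ and $-1/4<t_*\le0$, consider

$$\overline v=\kappa/8+4\kappa|x-x_*|^2+2\kappa(t_*-t)+Z .$$

On the parabolic boundary of $B_1\times(-1,t_*]$ we have $\overline v\ge\kappa\ge\tilde v$. Inside, $\overline v\ge\kappa/8$ and $\tau\partial_t\overline v-\Delta\overline v\ge e-\frac12$. Testing by $(\tilde v-\overline v)^+$ gives $\tilde v\le\overline v$. In particular, $\tilde v(x_*,t_*)\le\kappa/4$. ∎

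**Theorem 5.3.** *Assume (D) and $\mathbb h(1)>0$. Suppose that $F_1'(r)\le C(1-r)^{-\nu}$ on $(-1,1)$ for some $\nu\in(0,1/3)$. Let $0<\gamma<\gamma_*(\nu)$ and $\varepsilon>0$.*

*For every equilibrium (5.1) with $\varphi_0$ sufficiently close to $1$, there is a control $(u_1,0)$ such that*

$$u_1\ge0,\qquad\|u_1\|_{C^\gamma(\overline Q)}\le\varepsilon,\qquad\varphi(x_0,T)=1\quad\text{for some }x_0\in\Omega .$$

*For $F=F_{\log}$, this holds for every $\gamma\in(0,1/2)$.*

*Proof.* Choose $a$ with $2\nu/(1+\nu)<a<1/2-\gamma$, and take $g$ and $x_0$ from Theorem 4.1. For small $\varepsilon_1>0$ put

$$G_0=\varepsilon_1(g-2\|g\|_\infty).$$

Let $\mathcal B$ be the open ball in $C^\gamma(\overline Q)$ with center $G_0$ and radius $\varepsilon_1\|g\|_\infty$. Every $G\in\overline{\mathcal B}$ is nonpositive and has norm $O(\varepsilon_1)$.

By (5.2), we can fix $\varepsilon_1$ so that the following holds for all $\varphi_0$ near $1$ and all $G\in\overline{\mathcal B}$. The state of $G$ satisfies $\mathbb h(\varphi)\ge\mathbb h(1)/2$, and

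$$u_1=-G/\mathbb h(\varphi)\tag{5.4}$$

is nonnegative with $\|u_1\|_{C^\gamma}\le\varepsilon$. By uniqueness, the state of $G$ equals $\mathcal S(u_1,0)$.

Now take $G=G_0$. By (5.2), $f\ge M+\varepsilon_1\mathcal Lg$, where $M=F_1'(\varphi_0)-C\to\infty$ as $\varphi_0\to1$. With $m(\rho)=M+\varepsilon_1\rho^{-a}$, we obtain

$$(1-f/m(\rho))^+\le\frac{\varepsilon_1\rho^{-a}}{m(\rho)}\,e_\rho .$$

As $M\to\infty$, the two quantities

$$\frac{\varepsilon_1\rho^{-a}}{m(\rho)}[e_\rho]_\rho\qquad\text{and}\qquad m(\rho)^{-1-\nu}\rho^{-2\nu}$$

tend to zero uniformly in $\rho\le\rho_0$. Indeed, near $\rho=0$ they are small independently of $M$, by (4.1) and because $a(1+\nu)>2\nu$. Away from $\rho=0$, the convergence is clear.

For large $M$, the last two hypotheses of Lemma 5.2 therefore hold at every scale, with $\kappa=\kappa_0/2$ and $m=m(\rho)$. The first holds at $\rho_0$, since $v\le2$. As $m(\rho)\le m(\rho/2)$, induction gives

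$$\sup_{K_\rho}v\le\tfrac12\kappa_0\,m(\rho)\rho^2\qquad\text{for }\rho=2^{-k}\rho_0,\ k\ge0.\tag{5.5}$$

Hence $v(x_0,T)=0$. For $F_{\log}$, the exponent $\nu$ can be taken arbitrarily small. ∎

**Remark 5.4.** The equilibrium has to depend on $\varepsilon$. By (5.2), a fixed equilibrium stays separated under all sufficiently small controls.

## 6 Loss of differentiability

A single contact point does not by itself exclude differentiability. We now modify the control so that a thin transition layer appears at a sequence of scales tending to zero.

**Theorem 6.1.** *Assume (D), $\mathbb h(1)>0$ and $F=F_{\log}$. Let $0<\gamma<1/2$ and $\varepsilon>0$, and take an equilibrium (5.1) with $\varphi_0$ sufficiently close to $1$.*

*There are controls $\overline{\mathbf u}=(\overline u_1,0)$ and $\mathbf u^k=(u_1^k,0)\ne\overline{\mathbf u}$, whose first components are nonnegative and have $C^\gamma(\overline Q)$-norm at most $\varepsilon$, such that $\mathbf u^k\to\overline{\mathbf u}$ in $\mathcal U$ and*

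$$\frac{\|\mathcal S(\mathbf u^k)-\mathcal S(\overline{\mathbf u})\|_{\mathcal Y}}{\|\mathbf u^k-\overline{\mathbf u}\|_{\mathcal U}^{\vartheta}}\longrightarrow\infty\qquad\text{for every }\vartheta>\tfrac12 .$$

*In particular, $\mathcal S:\mathcal U\to\mathcal Y$ is neither Fréchet differentiable at $\overline{\mathbf u}$ nor Lipschitz continuous near it.*

We keep $a,g,\varepsilon_1,G_0,\mathcal B$ and $\varphi_0$ from the preceding proof. Here $\xi=\ln((2-v)/v)$ and $F_1''(\varphi)\ge1/v$. Put

$$m_\rho=\varepsilon_1\rho^{-a},\qquad S(\rho)=\sup_{K_\rho}v.$$

Let $\mathcal A$ be the convex set of all $G\in\mathcal B$ for which $G-\varepsilon_1g$ is Lipschitz. For such $G$, (5.2) and (2.4) give

$$f\ge m_\rho(1-e_\rho)-C_G,\tag{6.1}$$

where $C_G$ can be chosen uniformly on segments in $\mathcal A$. Consequently, for each fixed $l>0$ and all small $\rho$,

$$f-\xi\ge m_\rho\big(\tfrac12-e_\rho\big)\quad\text{a.e. where }v\ge\rho^l .\tag{6.2}$$

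Let $\mathcal K$ consist of those $G\in\mathcal A$ for which $S(\rho)=o(m_\rho\rho^2)$ as $\rho\to0$.

**Lemma 6.2.** *For $G\in\mathcal A$ there is $\rho_1>0$, depending on $G$ only through $C_G$, with the following property. If $S(\rho)\le\kappa_0m_\rho\rho^2$ for one $\rho\le\rho_1$, then $G\in\mathcal K$. In particular, $G_0\in\mathcal K$.*

*Proof.* Fix $\kappa\le\kappa_0$. By (6.1), (4.1) and Lemma 5.2, for all $\rho$ below a threshold depending on $\kappa$ and $C_G$,

$$S(\rho)\le\kappa m_\rho\rho^2\quad\Longrightarrow\quad S(\rho/2)\le2^{-a}\kappa\,m_{\rho/2}(\rho/2)^2 .$$

Let $\rho_1$ be the threshold for $\kappa_0$. Starting from the given $\rho$, the improved bound persists under repeated halving. Once the radius is below the threshold for $2^{-a}\kappa_0$, the bound improves again, and so on. The last assertion follows from (5.5). ∎

**Lemma 6.3.** *For $G\in\mathcal B$ and $0<\eta<1$, the set of points in $K_{\rho_0}$ where $v<\eta$ and $|f-\xi|\ge1$ has measure at most $C\eta^{1/3}$. The constant is independent of $G$.*

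*Proof.* Put $d=\eta^{1/3}$, and let $T_d$ be truncation at $\pm d$. Take $0\le\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $B_{\rho_0}(x_0)$. For a Lipschitz source, test

$$-\Delta\partial_i\varphi+F_1''(\varphi)\partial_i\varphi=\partial_i(f-\tau\partial_t\varphi)$$

by $\zeta T_d(\partial_i\varphi)$. The singular term is nonnegative, so Theorem 2.1 gives

$$\int_Q\zeta|\nabla T_d(\partial_i\varphi)|^2\le Cd.$$

This extends to all $G\in\mathcal B$ by lower semicontinuity. Hence the part of $K_{\rho_0}$ where $|\nabla v|<d$ and $|\Delta v|\ge\frac12$ has measure at most $Cd$.

By (5.3), $\int_{\{v<\eta\}}(|\nabla v|^2+|\partial_tv|^2)\le C\eta$. So the part of $\{v<\eta\}$ where $|\nabla v|\ge d$ or $\tau|\partial_tv|\ge\frac12$ also has measure at most $Cd$. By (2.1), these two parts cover the set in question. ∎

**Lemma 6.4.** *Let $G\in\mathcal K$, $k\ge1$ and $\delta\in(0,1)$. There are $G'\in\mathcal K$, $G''\in\mathcal A$ and $d\in(0,\delta)$ such that*

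$$\|G'-G\|_{C^\gamma}<\delta,\qquad\|G''-G'\|_{C^\gamma}\le d,\qquad\|\xi(G'')-\xi(G')\|_{L^2(Q)}^2\ge d^{1+6/k}.$$

*Proof.* **Step 1: a critical parameter.** Approximate $G$ in $C^\gamma$ by a Lipschitz source $\tilde G$. Its state is separated, by Theorem 3.1. Then choose a Lipschitz $\tilde g$ so close to $g$ that

$$G^1=\tilde G+\varepsilon_1(g-\tilde g)$$

still has a separated state, which is possible by (2.3). We can arrange that $G^1\in\mathcal A$ and $\|G^1-G\|_{C^\gamma}<\delta$.

Let $G^s=(1-s)G+sG^1$. By Lemma 6.2 and (2.3), the set of $s\in[0,1]$ with $G^s\in\mathcal K$ is open. It contains $0$ but not $1$. Let $s_*>0$ be the first point outside it, and mark its state by a star. Then

$$S^*(\rho)>\kappa_0m_\rho\rho^2\qquad\text{for all }\rho\le\rho_1.\tag{6.3}$$

**Step 2: at $s_*$, the function $v$ is large on a fixed fraction of $K_\rho$.** There are arbitrarily small $\rho$ with $S^*(\rho/2)\ge S^*(\rho)/8$. Otherwise $S^*(\rho)=O(\rho^3)$, contrary to (6.3). We consider only such $\rho$, and write $S=S^*(\rho)$.

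By (6.2), $(v^*-S/16)^+$ is a subsolution of the heat equation with source $m_\rho e_\rho$. This source contributes at most $Cm_\rho\rho^2[e_\rho]_\rho=o(S)$ in $K_\rho$. The local maximum estimate [9] therefore gives

$$\frac S{16}\le CS\,\big(\rho^{-5}\,|K_\rho\cap\{v^*>S/16\}|\big)^{1/2}+o(S).$$

For small $\rho$, it follows that $|K_\rho\cap\{v^*>\rho^2\}|\ge c\rho^5$.

**Step 3: at $s=0$, it is very small on most of $K_\rho$.** Put $\eta=\rho^{3k+18}$. By Kato's inequality,

$$(\Delta-\tau\partial_t)(v^0-\eta/3)^+\ge(f^0-\xi^0)\,\mathbf 1_{\{v^0>\eta/3\}} .$$

Test this by a nonnegative cutoff that equals one on $K_\rho$ and vanishes near the parabolic boundary of $K_{2\rho}$. The term at $t=T$ has a favorable sign. So the left side is at most $C\rho^3S^0(2\rho)=o(m_\rho\rho^5)$. Using (6.2) and (4.1) at the scale $2\rho$, we obtain

$$|K_\rho\cap\{v^0>\eta/3\}|=o(\rho^5).$$

**Step 4: the transition is abrupt.** By Steps 2 and 3 and (4.1), the set

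$$E=K_\rho\cap\{v^0\le\eta/3,\ v^*\ge\eta,\ e_\rho\le\tfrac14\}$$

has measure at least $c\rho^5$. For every $s$, (6.2) gives $f^s-\xi^s\ge1$ on $E\cap\{\eta/3<v^s<\eta\}$. By Lemma 6.3, this intersection has measure at most $C\rho^{k+6}$.

Let $n=\lceil\rho^{-k}\rceil$ and $s_i=is_*/n$ for $0\le i\le n$. Remove from $E$ the intersections that belong to the $s_i$. Their total measure is $O(\rho^6)$.

At each remaining point there is an $i<n$ with $v^{s_i}\le\eta/3$ and $v^{s_{i+1}}\ge\eta$. There, $\xi^{s_i}-\xi^{s_{i+1}}\ge\ln3>1$. Consequently, for some $i<n$,

$$\|\xi^{s_{i+1}}-\xi^{s_i}\|_{L^2(Q)}^2\ge c\rho^5/n\ge n^{-1-6/k},$$

provided that $\rho$ is small enough. Take $G'=G^{s_i}$, $G''=G^{s_{i+1}}$ and $d=1/n$. Since $s_i<s_*$, we have $G'\in\mathcal K$. ∎

*Proof of Theorem 6.1.* Start from $G_0$ and $d_0=1$. For $k\ge1$, apply Lemma 6.4 to $G_{k-1}$ with $\delta=d_{k-1}/2$. Call the resulting sources $G_k\in\mathcal K$ and $G_k''$, and the resulting number $d_k$.

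The $G_k$ converge in $C^\gamma(\overline Q)$ to some $\overline G\in\overline{\mathcal B}$, and $\|G_k-\overline G\|_{C^\gamma}\le d_k$. By the triangle inequality, one of $G_k$ and $G_k''$, which we call $\tilde G_k$, satisfies

$$\|\tilde G_k-\overline G\|_{C^\gamma}\le2d_k,\qquad\|\xi(\tilde G_k)-\xi(\overline G)\|_{L^2(Q)}\ge\tfrac12d_k^{1/2+3/k}.$$

Convert $\tilde G_k$ and $\overline G$ into controls $\mathbf u^k$ and $\overline{\mathbf u}$ by (5.4). Then (2.3) gives $\|\mathbf u^k-\overline{\mathbf u}\|_{\mathcal U}\le Cd_k$. On the other hand, by (1.2),

$$\|\xi(\tilde G_k)-\xi(\overline G)\|_{L^2(Q)}\le C\|\mathcal S(\mathbf u^k)-\mathcal S(\overline{\mathbf u})\|_{\mathcal Y}.$$

The quotient in the theorem is thus at least $c\,d_k^{1/2+3/k-\vartheta}$, which tends to infinity. ∎

**Remark 6.5.** The thresholds are sharp for statements that cover all smooth domains. A particular domain may admit rougher controls. We do not decide the endpoint Hölder exponents, nor differentiability below $\gamma_*(\nu)$ for potentials of power type. Theorem 6.1 also leaves open differentiability in state norms weaker than that of $\mathcal Y$.

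## References

[1] S. Aubry, G. Abramovici, Chaotic trajectories in the standard map. The concept of anti-integrability, *Physica D* 43 (1990), 199–219.

[2] L. A. Caffarelli, A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets, *Boll. Un. Mat. Ital. A* (5) 18 (1981), 109–113.

[3] P. Colli, E. Rocca, J. Sprekels, On the hyperbolic relaxation of the chemical potential in a phase field tumor growth model, arXiv:2511.21489.

[4] P. Colli, E. Rocca, J. Sprekels, Optimal control of a tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2603.14960.

[5] P. Colli, E. Rocca, J. Sprekels, Asymptotic analysis of an optimal control problem for a phase field tumor growth model with hyperbolic relaxation of the chemical potential, arXiv:2610.04380.

[6] P. Colli, J. Sprekels, Hyperbolic relaxation of the chemical potential in the viscous Cahn–Hilliard equation, arXiv:2408.16332.

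[7] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.* 99 (1977), 1–22.

[8] A. Derode, A. Tourin, M. Fink, Ultrasonic pulse compression with one-bit time reversal through multiple scattering, *J. Appl. Phys.* 85 (1999), 6343–6352.

[9] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

[10] M. Ikawa, Decay of solutions of the wave equation in the exterior of several convex bodies, *Ann. Inst. Fourier* 38 (1988), 113–146.

[11] B. Halpern, Strange billiard tables, *Trans. Amer. Math. Soc.* 232 (1977), 297–305.

[12] A. Hawkins-Daarud, K. G. van der Zee, J. T. Oden, Numerical simulation of a thermodynamically consistent four-species tumor growth model, *Int. J. Numer. Methods Biomed. Eng.* 28 (2012), 3–24.

[13] O. Ivanovici, Counterexamples to the Strichartz inequalities for the wave equation in general domains with boundary, *J. Eur. Math. Soc.* 14 (2012), 1357–1388.

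[14] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, *J. Funct. Anal.* 22 (1976), 130–185.

[15] A. Miranville, S. Zelik, Robust exponential attractors for Cahn–Hilliard type equations with singular potentials, *Math. Methods Appl. Sci.* 27 (2004), 545–582.

[16] M. E. Taylor, Grazing rays and reflection of singularities of solutions to wave equations, *Comm. Pure Appl. Math.* 29 (1976), 1–38.
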